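# Design-Induced Saturation of Vector-Valued Spectral Algorithms and Its Removal by Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression saturates, whereas gradient descent and principal component regression are optimal under source conditions of every order. These source conditions, however, refer to the unknown input distribution. We fix the target, vary that distribution, and find that it controls saturation for all spectral algorithms. For every universal kernel with polynomial eigenvalue decay, every nonzero target in the hypothesis space and almost every continuous input density, no choice of qualification improves on the exponent of ridge regression. For periodic Sobolev kernels, a density with $\delta$ derivatives buys exactly $\delta$ derivatives beyond the ridge limit. For such kernels of integer order, saturation persists even for filters chosen with full knowledge of the data and of the target. Finally, we show that reweighting the sample by one quadratic program removes the obstruction. The resulting algorithms are minimax optimal up to their qualification, with no smoothness assumption on the density. Outputs may be infinite-dimensional throughout.

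## 1 Introduction

We consider the estimation of $F_*(x)=\mathbb E[Y\mid X=x]$, where $Y$ takes values in a Hilbert space, by *spectral algorithms* such as ridge regression, gradient descent and principal component regression. Suppose that the eigenvalues of the kernel decay like $i^{-1/p}$. Meunier et al. (2024) show that ridge regression cannot converge faster than $n^{-2/(2+p)}$. They also show that an algorithm of qualification $\rho$ attains the minimax rate $n^{-\beta/(\beta+p)}$ under a source condition of order $1\le\beta\le2\rho$. The usual conclusion is that a smooth target calls for an algorithm of high qualification.

We ask whether this conclusion holds for a *given* smooth target. Let $L$ be the integral operator of the kernel for a reference measure $\pi$, such as the uniform measure. Let $L_w$ be the integral operator for the input distribution $w\pi$, which we call the *design*. Then
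$$F_*=LG\quad\Longleftrightarrow\quad F_*=L_w(G/w).\tag{1}$$
A source condition of order two is therefore a property of the target. A source condition of higher order requires $G/w$ to be smooth, and so it also constrains the design.

**Overview of our contributions.** We show that (i) this constraint limits the actual error of spectral algorithms, and we determine by how much, and (ii) it can be lifted without changing the kernel or estimating the density.

**Saturation caused by the design.** For almost every continuous design density, optimally tuned ridge regression has the same rate exponent as the best spectral algorithm (Theorem 1). This holds for every universal kernel with polynomial eigenvalue decay, even when the target is an eigenfunction of $L$. Under a local eigenvalue condition, the worst case over small perturbations of the design matches the ridge rate up to a constant (Theorem 2). For Sobolev kernels we find the exact saturation level as a function of the smoothness of the density (Theorem 3). We also rule out filters that depend arbitrarily on the outputs (Theorem 4).

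**Learning rates of balanced spectral algorithms.** We reweight the sample so that its covariance operator matches that of $\pi$, and then apply any filter. This attains the minimax rate for every density bounded above and below (Theorem 5).

For a Sobolev kernel of order $s$ on the $d$-dimensional torus, targets with $r\ge s$ derivatives and densities with $\delta$ derivatives, the worst-case rate is $n^{-2\bar r/(2\bar r+d)}$, with $\bar r$ as follows.

| Algorithm | Exploited smoothness $\bar r$ |
|---|---|
| Ridge regression (known) | $\min\{r,2s\}$ |
| Best spectral algorithm (Theorem 3) | $\min\{r,2s+\delta\}$ |
| Balanced gradient descent (Theorem 5) | $r$ |

**Related Work.** Upper rates for real-valued spectral algorithms are given by Bauer et al. (2007), Dicker et al. (2017) and Blanchard and Mücke (2018), among others. Li et al. (2023) prove saturation of real-valued ridge regression. Y. Li et al. (2024), Lu et al. (2024) and Lecué et al. (2025) treat more general filters. In these works the source condition refers to the design, and filters of infinite qualification do not saturate. For linear regression with sub-Gaussian or Gaussian features, Wu et al. (2025) and Kim et al. (2026) show that gradient descent and principal component regression dominate ridge regression, sometimes by a power of $n$. In our setting, Theorem 1 shows that a better exponent is exceptional.

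Boundary conditions are a different, known obstacle to exploiting smoothness (Rice and Rosenblatt, 1983; Karvonen et al., 2025). The effect studied here occurs on spaces without boundary. The dependence of spline smoothers on the design density goes back to Silverman (1984), and Green et al. (2023) assume a smooth density in higher-order upper bounds for Laplacian eigenmaps. We know of no corresponding lower bounds for spectral algorithms.

Our weights are those of kernel mean matching (Huang et al., 2007) for the squared kernel, whose discrepancy was used for operator approximation by Gauthier and Suykens (2018). Weighted spectral algorithms have been analyzed with a known density ratio (Fan et al., 2025), or with one regular enough to be estimated (Gizewski et al., 2022; Liu et al., 2026). For bounded ratios, weighting is unnecessary for ridge regression (Ma et al., 2023). It is also unnecessary for general filters if the source condition refers to the training distribution (Fan et al., 2025). Without that proviso, we show that weighting improves the exponent.

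**Structure of this paper.** Section 2 fixes the setting. Section 3 contains the lower bounds, and Section 4 the balanced algorithms and their rates. Proofs are in the appendices.

## 2 Background and Preliminaries

Let $\mathcal X$ be a compact metric space, $\pi$ a Borel probability measure of full support, and $\mathcal Y$ a separable real Hilbert space. Let $k$ be a continuous kernel with $k(x,x)\le\kappa^2$, and write $k_x=k(x,\cdot)$. We assume that its reproducing kernel Hilbert space $\mathcal H$ is dense in $L_2(\pi)$, as it is for universal kernels.

The hypothesis space $\mathcal G\simeq\mathcal H\otimes\mathcal Y$ is induced by the kernel $k\,\mathrm{Id}_{\mathcal Y}$. Operators on real-valued functions act on $\mathcal Y$-valued functions by tensoring with the identity. This preserves operator norms and operator inequalities. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$ and of the scale parameters.

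### 2.1 Vector-valued Regression and Spectral Algorithms

Let $\mathcal W_M$ be the set of probability densities with respect to $\pi$ that take values in $[1/M,M]$. Let $\mathcal W$ be the set of continuous, strictly positive densities, with the uniform metric. Under $\mathbb P_w$, the pairs $(x_i,y_i)_{i\le n}$ are independent, $x_i\sim w\pi$, and $y_i=F_*(x_i)+\varepsilon_i$ with $\mathbb E[\varepsilon_i\mid x_i]=0$. The conditional law of $y_i$ given $x_i$ does not depend on $w$.

We write $\|\cdot\|_\pi$, $\|\cdot\|_w$ and $\|\cdot\|_n$ for the $L_2$ norms of $\pi$, of $w\pi$ and of the empirical measure. The first two are equivalent, so all our error bounds in $\|\cdot\|_\pi^2$ also apply to the excess risk. Set
$$C_w=\int k_x\otimes k_x\,w(x)\,d\pi(x),\qquad \hat C=\frac1n\sum_{i=1}^nk_{x_i}\otimes k_{x_i}.$$
Any function $g:[0,\kappa^2]\to\mathbb R$ defines the estimator
$$\hat F_g=g(\hat C)\,\frac1n\sum_{i=1}^nk_{x_i}y_i .$$

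**Definition 1 (Filter function).** A family $(g_\lambda)$ of nonnegative functions is a filter with qualification $\rho>0$ if there are constants $E,E_\rho$ such that, for all $\lambda$, all $x\in[0,\kappa^2]$ and all $a\in[0,\rho]$,
$$\max\{x,\lambda\}\,g_\lambda(x)\le E,\qquad |1-xg_\lambda(x)|\,x^a\le E_\rho\lambda^a .$$

Ridge regression has $\rho=1$. Gradient descent and principal component regression have every qualification.

### 2.2 Interpolation Spaces and the Design

The operator $L_wf=\int k_xf(x)w(x)\,d\pi(x)$ is compact, positive and injective on $L_2(w\pi)$. It agrees with $C_w$ on $\mathcal H$. For $\beta\ge0$, the vector-valued interpolation space (Z. Li et al., 2024) is
$$[\mathcal G]^\beta_w=L_w^{\beta/2}L_2(w\pi;\mathcal Y),\qquad\|F\|_{\beta,w}=\|L_w^{-\beta/2}F\|_w .$$
In particular $[\mathcal G]_w^1=\mathcal G$. We write $[\mathcal H]_w^\beta$ when $\mathcal Y=\mathbb R$, and we omit the index $w$ when $w=1$.

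By (1), the spaces $[\mathcal G]_w^\beta$ and $[\mathcal G]^\beta$ coincide for $\beta=2$. They also coincide for $\beta=0$. Interpolation gives, with norms equivalent uniformly over $w\in\mathcal W_M$,
$$[\mathcal G]_w^\beta=[\mathcal G]^\beta\qquad(0\le\beta\le2).\tag{2}$$
For $\gamma\ge0$, (1) also gives
$$LG\in[\mathcal G]_w^{2+\gamma}\quad\Longleftrightarrow\quad G/w\in[\mathcal G]_w^\gamma .\tag{3}$$

### 2.3 Further Assumptions

Let $(\mu_i,e_i)$ be the eigenpairs of $L$, with $(e_i)$ orthonormal in $L_2(\pi)$. Throughout the paper we assume, for some $p\in(0,1)$ and positive constants $\underline\sigma,\bar\sigma$,
$$\mu_i\asymp i^{-1/p},\tag{EVD+}$$
$$\underline\sigma^2\le\mathbb E\big[\|\varepsilon_i\|_{\mathcal Y}^2\mid x_i\big]\le\bar\sigma^2 .\tag{VAR}$$
Since $M^{-1}C\preceq C_w\preceq MC$, the decay (EVD+) holds uniformly over designs in $\mathcal W_M$. For Theorem 2 only, we also assume that, uniformly in $x$ and for small $t$,
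$$\sum_{i:\,\mu_i\ge t}e_i(x)^2\asymp t^{-p}.\tag{LOC}$$
If a group acts transitively on $\mathcal X$ and preserves $k$ and $\pi$, the sum is constant in $x$, and (LOC) follows from (EVD+). This covers the Laplace kernel and deep ReLU neural tangent kernels on the sphere $\mathbb S^d$, where $p=d/(d+1)$ (Bietti and Bach, 2021).

**Example 1 (Sobolev kernel).** Let $\mathcal X=\mathbb T^d$ be a product of $d$ unit circles, let $\pi$ be uniform, and for $s>d/2$ let
$$k(x,x')=\sum_{m\in\mathbb Z^d}(1+|m|^2)^{-s}e^{\mathrm i\langle m,x-x'\rangle}.$$
Then $L=(1-\Delta)^{-s}$, $p=d/(2s)$, and $[\mathcal G]^\beta$ is the Sobolev space $H^{\beta s}=H^{\beta s}(\mathbb T^d;\mathcal Y)$.

## 3 Saturation Effect of General Spectral Algorithms

Fix $A\ge1$. Let $\mathfrak F_A$ be the set of functions $g$ for which $h(x)=xg(x)$ satisfies $|h|\le A$ and, for some cut-off $t_g\in[0,\infty]$,
$$h(x)\le\tfrac12\quad\text{for }x<t_g,\qquad h(x)\ge\tfrac12\quad\text{for }x>At_g .$$
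This class contains every $g$ with $h$ nondecreasing and $0\le h\le1$. If $A\ge\max\{E,2E(2E_\rho)^{1/\rho}\}$, it also contains every $g_\lambda$ of Definition 1, with $t_g=\lambda/(2E)$. We study the oracle risk
$$\mathcal R_n=\inf_{g\in\mathfrak F_A}\mathbb E\big[\|\hat F_g-F_*\|_\pi^2\ \big|\ x_1,\dots,x_n\big].$$
The oracle chooses both the algorithm and its regularization parameter, knowing $F_*$, $w$ and the inputs. Events defined through infima are measured in inner probability.

**Theorem 1 (Saturation for almost every design).** *Suppose that $\pi$ has no atoms. Let $F_*\in\mathcal G\setminus\{0\}$ and $\bar\beta=\sup\{\beta\le2:F_*\in[\mathcal G]^\beta\}$. There are an $F_\sigma$ set $\mathcal S\subset\mathcal W$ and a continuous function $\xi\neq0$ with $\int\xi\,d\pi=0$ such that:*

1. *Every line $\{w+t\xi:t\in\mathbb R\}$ contains at most one point of $\mathcal S$.*
2. *For every $w\in\mathcal W\setminus\mathcal S$, every $A$ and every $\alpha>\bar\beta/(\bar\beta+p)$,*
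$$\limsup_{n\to\infty}\ \mathbb P_w(\mathcal R_n\ge n^{-\alpha})=1 .$$

By the first property, $\mathcal S$ is meagre. It is also negligible in the measure-theoretic sense of Hunt et al. (1992), which is what we mean by "almost every". Ridge regression attains every exponent below $\bar\beta/(\bar\beta+p)$ under every design, by (2) and Lemma 3 in Appendix D. Its exponent is thus almost always the best available, and is at most $2/(2+p)$.

The set $\mathcal S$ must depend on the target, because each $L_w$ has eigenfunctions of its own. There is no conflict with the upper rates of Meunier et al. (2024): outside $\mathcal S$, their source condition fails for all $\beta>2$.

Theorem 1 concerns exponents along a subsequence. The worst case over a small neighborhood of designs admits a bound that is sharp up to a constant for all large $n$.

**Theorem 2 (Local optimality of ridge regression).** *Assume* (LOC). *Let $F_*\in[\mathcal G]^2\setminus\{0\}$ and $0<\epsilon\le1/2$. There are $c>0$ and densities $w_n$ with $\|w_n-1\|_\infty\le\epsilon$ such that*
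$$\mathbb P_{w_n}\big(\mathcal R_n\ge c\,n^{-2/(2+p)}\big)\to1 .$$

Ridge regression attains this rate uniformly over the neighborhood.

A typical continuous density is rough. The next result determines what a smoother density allows.

**Theorem 3 (Exact saturation level).** *Consider Example 1, and let $\delta>0$ be a non-integer.*

1. *Let $w\in\mathcal W$ be of Hölder class $\mathcal C^\delta$, let $F_*\in H^r$ with $r\ge s$, and put $\bar r=\min\{r,2s+\delta\}$. For any filter with $2\rho>\bar r/s$ and for $\lambda\asymp n^{-2s/(2\bar r+d)}$,*
$$\mathbb E_w\|\hat F_{g_\lambda}-F_*\|_\pi^2\lesssim n^{-2\bar r/(2\bar r+d)} .$$
2. *For $0<\epsilon<2^\delta-1$, let $w\in\mathcal W\cap\mathcal C^\delta$ be the density proportional to*
$$\Big(1+\epsilon\sum_{j\ge1}2^{-j\delta}\cos(2^jx^{(1)})\Big)^{-1},$$
*where $x^{(1)}$ is the first coordinate. For every nonzero $F_*\in H^r$ with $r>2s+\delta$, there is $c>0$ such that*
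$$\mathbb P_w\Big(\mathcal R_n\ge c\,n^{-\frac{2(2s+\delta)}{2(2s+\delta)+d}}\Big)\to1 .$$

Under this single design, all nonzero targets with more than $2s+\delta$ derivatives are learned at the same rate, including the constant functions.

One might hope to escape by letting the filter depend on the outputs, as in cross-validation, conjugate gradients or thresholding of kernel principal components. We therefore let $g$ be chosen with knowledge of the entire sample and of $F_*$. Suppose that the noise is $N(0,\Sigma)$ with $\Sigma\ne0$, independent of the inputs. If $\operatorname{rank}\Sigma\ge2$, we call *every* real function $g$ allowed. If $\operatorname{rank}\Sigma=1$, we call every nonnegative $g$ allowed.

**Theorem 4 (Saturation of arbitrary filters).** *Consider Example 1 with integer $s$ and the Gaussian noise above. Let $F_*\in\mathcal C^{2s}(\mathbb T^d;\mathcal Y)$ be nonzero, and put $\epsilon_n=n^{-2/(2+p)}(\log n)^{-2d}$. Let $\mathcal B_n$ be the event that, simultaneously for all allowed $g$,*
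$$\|\hat F_g-F_*\|_n^2\ge\epsilon_n,\qquad\text{and}\qquad\|\hat F_g-F_*\|_\pi^2\ge\epsilon_n\ \text{ whenever }\|\hat F_g\|_{\mathcal G}\le n^{p/6}.$$
*Every nonempty open subset of $\mathcal W$ contains densities $w_n$ with $\mathbb P_{w_n}(\mathcal B_n)\to1$. Moreover, $\limsup_n\mathbb P_w(\mathcal B_n)=1$ for all $w\in\mathcal W$ outside a meagre set.*

The norm restriction is met by every estimator that stays bounded in $\mathcal G$. We do not know whether it can be dropped. The sign restriction in rank one is natural: with real outputs and simple empirical eigenvalues, a signed filter chosen with knowledge of $F_*$ can reproduce the noiseless interpolant. A second noise direction makes this impossible.

## 4 Optimal rates for balanced spectral algorithms

The lower bounds arise because the filter acts in the eigenbasis of the design, while the target is smooth in the eigenbasis of $\pi$. We correct the operator to which the filter is applied.

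**Definition 2 (Balanced spectral algorithm).** For $\omega\in\mathbb R^n$, let $\hat C_\omega=\frac1n\sum_i\omega_i\,k_{x_i}\otimes k_{x_i}$. Let $\omega$ be the minimum-norm minimizer of $\|\hat C_\omega-C\|_{\mathrm{HS}}$ subject to
$$\frac1{2M}\le\omega_i\le2M,\qquad\frac1n\sum_i\omega_i=1.\tag{4}$$
The balanced estimator is
$$\hat F^\omega_\lambda=g_\lambda(\hat C_\omega)\,\frac1n\sum_i\omega_i\,k_{x_i}y_i.\tag{5}$$

Up to an additive constant, the squared objective is the convex quadratic function
$$\frac1{n^2}\sum_{i,j}\omega_i\omega_j\,k(x_i,x_j)^2-\frac2n\sum_i\omega_i\int k(x_i,x)^2\,d\pi(x).$$
For invariant kernels on tori and spheres, the second term is constant under (4). The weights then depend only on the Gram matrix $\mathbf K$.

The estimator keeps the representer form, so it is computable for infinite-dimensional outputs. With $\mathbf D=\operatorname{diag}(\sqrt{\omega_i/n})$ and $\mathbf k_x=(k(x,x_i))_i$,
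$$\hat F_\lambda^\omega(x)=\sum_iy_i\,\big[\mathbf D\,g_\lambda(\mathbf{DKD})\,\mathbf D\,\mathbf k_x\big]_i .$$

**Theorem 5 (Upper learning rates).** *Let $1\le\beta\le2\rho$, $0\le\gamma\le1$, $B>0$ and $\lambda\asymp n^{-1/(\beta+p)}$. Then*
$$\sup_{w\in\mathcal W_M}\ \sup_{\|F_*\|_\beta\le B}\ \mathbb E_w\|\hat F_\lambda^\omega-F_*\|_\gamma^2\lesssim n^{-\frac{\beta-\gamma}{\beta+p}} .$$

This rate is minimax optimal even when $w=1$ is known (Blanchard and Mücke, 2018; Z. Li et al., 2024). The density need only be measurable, and the proof does not require $\omega_i$ to approximate $1/w(x_i)$.

Take $d=s=1$ in Example 1 and any nonzero $\mathcal C^\infty$ target. For almost every continuous density, gradient descent has exponent $4/5$, the same as ridge regression. Balanced gradient descent attains every exponent below $1$.

## References

- F. Bauer, S. Pereverzev, L. Rosasco (2007). On regularization algorithms in learning theory. *J. Complexity* 23.
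- A. Bietti, F. Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- G. Blanchard, N. Mücke (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18.
- L. Dicker, D. Foster, D. Hsu (2017). Kernel ridge vs. principal component regression. *Electron. J. Stat.* 11.
- J. Fan, Z.-C. Guo, L. Shi (2025). Spectral algorithms under covariate shift. arXiv:2504.12625.
- S. Fischer, I. Steinwart (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
- B. Gauthier, J. Suykens (2018). Optimal quadrature-sparsification for integral operator approximation. *SIAM J. Sci. Comput.* 40.
- E. Gizewski et al. (2022). On a regularization of unsupervised domain adaptation in RKHS. *Appl. Comput. Harmon. Anal.* 57.
- A. Green, S. Balakrishnan, R. Tibshirani (2023). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighbourhood graphs. *Inf. Inference* 12.
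- J. Huang, A. Smola, A. Gretton, K. Borgwardt, B. Schölkopf (2007). Correcting sample selection bias by unlabeled data. *NIPS* 19.
- B. Hunt, T. Sauer, J. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.
- T. Karvonen, G. Santin, T. Wenzel (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.
- J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
- G. Lecué, Z. Li, Z. Shang (2025). Sharp convergence rates for spectral methods via the feature space decomposition method. arXiv:2512.14473.
- Y. Li, H. Zhang, Q. Lin (2023). On the saturation effect of kernel ridge regression. *ICLR*.
- Y. Li, W. Gan, Z. Shi, Q. Lin (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
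- Z. Li, D. Meunier, M. Mollenhauer, A. Gretton (2024). Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. *JMLR* 25.
- R.-R. Liu, J. Fan, L. Shi, Z.-C. Guo (2026). Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.
- W. Lu, H. Zhang, Y. Li, Q. Lin (2024). On the saturation effects of spectral algorithms in large dimensions. *NeurIPS*.
- C. Ma, R. Pathak, M. Wainwright (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51.
- D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, Z. Li (2024). Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.
- A. Neubauer (1997). On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM J. Numer. Anal.* 34.
- J. von Neumann, E. Wigner (1929). Über merkwürdige diskrete Eigenwerte. *Phys. Z.* 30.
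- J. Rice, M. Rosenblatt (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* 11.
- B. Silverman (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.
- J. Wu, P. Bartlett, J. Lee, S. Kakade, B. Yu (2025). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. Preprint.

# Appendices

Appendix A introduces notation. Appendix B proves Theorems 1–3, Appendix C proves Theorem 4, and Appendix D proves Theorem 5. Appendix E collects the concentration results.

## A Additional Background

For an integer $q\ge1$ and $t>0$, define the spectral tail and the bias of iterated ridge regression:
$$T(t)=\|\mathbb 1_{(0,t]}(L_w)F_*\|_w^2,\qquad B_q(t)=\|t^q(L_w+t)^{-q}F_*\|_w .$$
The spectral theorem gives
$$T(t)\le4^qB_q(t)^2,\qquad B_q(t)\le t^{\beta/2}\|F_*\|_{\beta,w}\quad(\beta\le2q).\tag{6}$$
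Suppose that $T(t)\lesssim t^\beta$ for all $t$. Summing over dyadic intervals gives $B_q(t)^2\lesssim t^\beta$ when $2q>\beta$. It also gives, for $\beta_1<\beta<\beta_2$,
$$\|\mathbb 1_{(0,t]}(L_w)F_*\|^2_{\beta_1,w}\lesssim t^{\beta-\beta_1},\qquad\|\mathbb 1_{(t,\infty)}(L_w)F_*\|^2_{\beta_2,w}\lesssim t^{\beta-\beta_2}.\tag{7}$$

Let $(\hat\mu_j,\hat u_j)$ be the eigenpairs of $\hat C$ with $\hat\mu_j>0$, orthonormal in $\mathcal H$. The functions $\hat e_j=\hat\mu_j^{-1/2}\hat u_j$ are orthonormal for $\|\cdot\|_n$. For $F_*\in\mathcal G$, define elements of $\mathcal Y$ by
$$\theta_j=\frac1n\sum_i\hat e_j(x_i)F_*(x_i)=\hat\mu_j^{1/2}\langle F_*,\hat u_j\rangle_{\mathcal H},\qquad z_j=\frac1n\sum_i\hat e_j(x_i)y_i .$$
With $h(x)=xg(x)$ we have $\hat F_g=\sum_jh(\hat\mu_j)\hat e_jz_j$. Hence
$$\|\hat F_g-F_*\|_n^2=\sum_j\|h(\hat\mu_j)z_j-\theta_j\|_{\mathcal Y}^2.\tag{8}$$
The empirical versions of $T$ and $B_q$ are
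$$\hat T(t)=\sum_{\hat\mu_j\le t}\|\theta_j\|_{\mathcal Y}^2,\qquad\hat B_q(t)=\|t^q(\hat C+t)^{-q}F_*\|_n .$$

Let $\lambda_0=(\log n)^3/n$, and let $\Omega_n$ be the event
$$\tfrac12(C_w+\lambda)\preceq\hat C+\lambda\preceq\tfrac32(C_w+\lambda)\qquad\text{for all }\lambda\ge\lambda_0.\tag{9}$$
By Lemma 4, $\mathbb P_w(\Omega_n)\ge1-2n^{-3}$ for large $n$, uniformly over $\mathcal W_M$. On $\Omega_n$,
$$\|U\|_w^2\ge\tfrac23\|U\|_n^2-\tfrac13\lambda_0\|U\|_{\mathcal G}^2\qquad(U\in\mathcal G),\tag{10}$$
and the same holds in $\mathcal H$.

## B Saturation Effect with General Filters

All three proofs use the following lemma, a random-design counterpart of the converse results of regularization theory (Neubauer, 1997). Like the lower bounds of Li et al. (2023) and Meunier et al. (2024), it starts from the conditional bias-variance decomposition.

**Lemma 1.** *Let $F_*\in\mathcal G$, $\beta\ge1$ and $b\ge1$, and let $q\ge\beta/2+1$ be an integer. Along a sequence of sample sizes $n\to\infty$, let $w=w_n\in\mathcal W_M$, $\ell=\ell_n\asymp n^{-1/(\beta+p)}$ and $a=a_n\in[\ell^{p/4},1]$. Suppose that*
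$$B_q(t)\le b\,t^{\beta/2}\ \text{ for all }t>0,\qquad B_q(\ell)\ge a\,\ell^{\beta/2}.$$
*Then $\mathbb P_{w_n}(\mathcal R_n\ge c\,a^2\ell^\beta)\to1$ for some $c>0$.*

*Proof.* Put $D=2^{q+3}b/a$ and $t=D\ell$. Then $t\to0$, $t\ge\lambda_0$ for large $n$, and $\lambda_0=o(a^2\ell^\beta)$.

**Bounding the empirical tail.** By Lemma 5, with probability tending to one,
$$\hat B_q(\ell)\ge\tfrac34a\ell^{\beta/2},\qquad\hat B_q(t)\le2bt^{\beta/2}.$$
For $\mu>t$ we have $\frac{\ell}{\mu+\ell}\le\frac2D\frac t{\mu+t}$. Since $q\ge\beta/2+1$, it follows that
$$\hat B_q(\ell)\le\hat T(t)^{1/2}+(2/D)^q\hat B_q(t)\le\hat T(t)^{1/2}+\tfrac14a\ell^{\beta/2}.$$
Thus $\hat T(t)\ge a^2\ell^\beta/4$. We work on the intersection of this event with $\Omega_n$, and take any $g\in\mathfrak F_A$.

**Bounding the bias when $t_g>t$.** Up to sign, the conditional bias is $U=(1-h(\hat C))F_*$. It satisfies $\|U\|_{\mathcal G}\le(1+A)\|F_*\|_{\mathcal G}$ and $\|U\|_n^2\ge\hat T(t)/4$. By (10), $\|U\|_w^2\gtrsim a^2\ell^\beta$.

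**Bounding the variance when $t_g\le t$.** The conditional variance in $\|\cdot\|_w$ is
$$\frac1{n^2}\sum_i\mathbb E\big[\|\varepsilon_i\|_{\mathcal Y}^2\mid x_i\big]\,\|g(\hat C)k_{x_i}\|_w^2\ \ge\ \frac{\underline\sigma^2}n\sum_jh(\hat\mu_j)^2\|\hat e_j\|_w^2 .$$
If $\hat\mu_j>At$, then $h(\hat\mu_j)\ge1/2$, and (10) gives $\|\hat e_j\|_w^2\ge1/3$. By (9) and the min-max principle, the number of such $j$ is at least the number of eigenvalues of $C_w$ above $3At$. This number is $\gtrsim t^{-p}$. The variance is therefore $\gtrsim t^{-p}/n\asymp a^p\ell^\beta\ge a^2\ell^\beta$.

Neither bound depends on $g$, and the norms $\|\cdot\|_w$ and $\|\cdot\|_\pi$ are equivalent. ∎

### B.1 Proof of Theorem 1

**The exceptional set.** If $F_*\notin[\mathcal G]^2$, take $\mathcal S=\emptyset$ and any $\xi$. Otherwise write $F_*=LG$, and choose $y\in\mathcal Y$ with $\psi=\langle G,y\rangle_{\mathcal Y}\ne0$. Define
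$$\mathcal S_m=\{w\in\mathcal W\cap\mathcal W_m:\|\psi/w\|_{1/m}\le m\},\qquad\mathcal S=\bigcup_{m\ge1}\mathcal S_m .$$
Closed balls of $[\mathcal H]^{1/m}$ are compact in $L_2(\pi)$, so each $\mathcal S_m$ is closed. Each point of $\mathcal S$ lies in $\mathcal S_m$ for all large $m$.

If $F_*\in[\mathcal G]_w^\beta$ for some $\beta>2$, then (2) and (3) give $w\in\mathcal S$. In both cases, therefore,
$$\sup\{\beta:F_*\in[\mathcal G]_w^\beta\}=\bar\beta\qquad(w\in\mathcal W\setminus\mathcal S).\tag{11}$$

**The direction $\xi$.** Let $\mathcal C_0$ be the Banach space of continuous functions with $\pi$-mean zero. Put
$$\mathcal D_m=\{t(w-w'):|t|\le m,\ w,w'\in\mathcal S_m\}\subset\mathcal C_0 .$$
On $\mathcal S_m$ we have $|\psi w-\psi w'|\le m^2|\psi/w-\psi/w'|$. Hence $\psi\mathcal S_m$ is totally bounded in $L_2(\pi)$, and so is $\psi\overline{\mathcal D_m}$.

On the other hand, multiplication by $\psi$ is not compact from $\mathcal C_0$ to $L_2(\pi)$. Indeed, the nonzero atomless measure $\psi^2\pi$ admits an infinite orthogonal sequence of $\pm1$-valued functions. Each can be approximated in $L_2(\psi^2\pi)$ by continuous functions bounded by one. So the multiplication is not compact on $\mathcal C(\mathcal X)$, in which $\mathcal C_0$ has codimension one.

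It follows that each $\overline{\mathcal D_m}$ has empty interior. By Baire's theorem, some nonzero $\xi\in\mathcal C_0$ lies in no $\mathcal D_m$. If $w$ and $w+t\xi$ both belonged to $\mathcal S$ with $t\ne0$, then $\xi$ would belong to $\mathcal D_m$ for large $m$. This proves the first claim.

**The lower bound.** Let $w\notin\mathcal S$, let $0<\eta\le p/8$, and put $\beta=\max\{1,\bar\beta-\eta\}$. By (6) and (11), $B_2(t)\lesssim t^{\beta/2}$.

If $B_2(\ell)\le\ell^{\beta/2+2\eta}$ held for all small $\ell$, then (6) and (7) would give $F_*\in[\mathcal G]_w^{\beta+2\eta}$, contrary to (11). So the reverse inequality holds along a sequence $\ell\to0$.

Apply Lemma 1 with $q=2$, $a=\ell^{2\eta}$ and $n=\lfloor\ell^{-(\beta+p)}\rfloor$. Along these sample sizes, $\mathcal R_n\gtrsim n^{-(\beta+4\eta)/(\beta+p)}$ with probability tending to one. For small $\eta$, we have $(\beta+4\eta)/(\beta+p)<\alpha$. ∎

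### B.2 Proof of Theorem 2

Let $\ell=n^{-1/(2+p)}$. Choose a unit vector $y$ with $\langle F_*,y\rangle_{\mathcal Y}=L\psi$ and $\psi\neq0$. Put $\Theta=\ell L(L+\ell)^{-2}$. By dominated convergence, $\Theta\psi\to0$ and $L(L+\ell)^{-1}\psi\to\psi$ in $L_2(\pi)$.

**Choosing the perturbation.** By (LOC), for a large constant $D$, the set $I=\{i:\ell\le\mu_i<D\ell\}$ satisfies $\sum_{i\in I}e_i(x)^2\asymp\ell^{-p}$. Let $\tilde e$ be a combination of $(e_i)_{i\in I}$ with independent standard Gaussian coefficients. Then
$$\mathbb E\int|\psi\tilde e|\,d\pi\gtrsim\ell^{-p/2}\gtrsim\mathbb E\|\tilde e\|_\pi .$$
So some unit vector $e$ in the span of $(e_i)_{i\in I}$ has $\int|\psi e|\,d\pi\gtrsim1$.

Let $\xi_0=\operatorname{sign}(\psi e)$ and $\xi=\frac12(\xi_0-\int\xi_0\,d\pi)$. The eigenvalues of $\Theta$ indexed by $I$ are at least $D/(1+D)^2$. Hence $\|\Theta(\xi_0\psi)\|_\pi\gtrsim\langle\xi_0\psi,e\rangle_\pi\gtrsim1$. Since $\Theta\psi\to0$, there is $c_1>0$ with $\|\Theta(\xi\psi)\|_\pi\ge c_1$ for large $n$.

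**Expanding the bias.** For $w=1+\tau\xi$ with $|\tau|\le1/2$, put
$$Q=\ell(L_w+\ell)^{-1},\qquad S=(L_w+\ell)^{-1}L=(1-Q)w^{-1},$$
where functions act by multiplication. Both operators are bounded on $L_2(\pi)$ by absolute constants. They satisfy $\partial_\tau Q=-S\xi Q$ and $\partial_\tau S=-S\xi S$.

Let $\Psi(\tau)=QS\psi=\ell^{-1}Q^2L\psi$. These identities give $\|\Psi''(\tau)\|_\pi\le c_2$ uniformly in $n$, as well as $\Psi(0)=\Theta\psi=o(1)$ and
$$\Psi'(0)=-S\xi\Theta\psi-\Theta\xi S\psi=-\Theta(\xi\psi)+o(1).$$
Fix $\tau=\min\{\epsilon,c_1/c_2\}$. Taylor's formula gives $\|\Psi(\tau)\|_\pi\ge c_1\tau/2-o(1)$.

Thus $B_2(\ell)\gtrsim\ell$ under $w_n=1+\tau\xi\in\mathcal W_2$. By (2) and (6), $B_2(t)\lesssim t$ uniformly in $n$. Lemma 1 with $\beta=q=2$ concludes the proof. ∎

### B.3 Proof of Theorem 3

**Identifying the interpolation spaces.** Let $\mathsf E_N(U)$ be the $L_2(\pi;\mathcal Y)$ distance from $U$ to the trigonometric polynomials of degree at most $N$. By Jackson's theorem, any $v\in\mathcal C^\delta$ is uniformly within $O(N^{-\delta})$ of a real-valued polynomial of that degree. Multiplying the two approximants gives
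$$\mathsf E_{2N}(vU)\lesssim\mathsf E_N(U)+N^{-\delta}\|U\|_\pi.\tag{12}$$
For $t>0$ we have $\|U\|_{H^t}^2\asymp\|U\|_\pi^2+\sum_{j\ge0}4^{jt}\mathsf E_{2^j}(U)^2$. So $w$ and $1/w$ are bounded multipliers of $H^t$ for $0\le t<\delta$. Starting from (2) and applying (3) repeatedly, we obtain, with equivalent norms,
$$[\mathcal G]_w^{t/s}=H^t\qquad(0\le t<2s+\delta).\tag{13}$$
For $r<2s+\delta$, the first claim now follows from Lemma 3(a) with unit weights and $v=w$.

**The tail at the endpoint.** Let $r\ge2s+\delta$. Put $\gamma_0=\delta/s$, $\gamma=\gamma_0+1$ and $\beta=2+\gamma_0$. Write $F_*=LG=L_w\Phi$, where $G\in H^{r-2s}$ and $\Phi=G/w$.

For $v\in\{1,w\}$, let $\mathfrak m_v$ be the spectral measure of this fixed $\Phi$ for $L_v$. Define
$$K_v(t)=\inf_U\big\{\|\Phi-U\|_{0,v}^2+t^\gamma\|U\|_{\gamma,v}^2\big\}=\int\frac{t^\gamma}{\mu^\gamma+t^\gamma}\,d\mathfrak m_v(\mu).$$
By (13), $K_w\asymp K_1$. By (12), $\mathsf E_N(\Phi)\lesssim N^{-\delta}$, which means that $\mathfrak m_1((0,t])\lesssim t^{\gamma_0}$. Dyadic summation gives $K_1(t)\lesssim t^{\gamma_0}$. Consequently,
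$$\mathfrak m_w((0,t])\le2K_w(t)\lesssim t^{\gamma_0},\qquad T(t)\le t^2\,\mathfrak m_w((0,t])\lesssim t^\beta.\tag{14}$$
Lemma 3(b) completes the proof of the first claim.

**The lower bound.** Let $w$ be the density in the statement and $r>2s+\delta$. Let $\mathbf e=(1,0,\dots,0)$, and choose $m$ with Fourier coefficient $\widehat G(m)\ne0$. Up to the normalizing constant of $w$, the coefficient $\widehat\Phi(m+2^j\mathbf e)$ equals
$$\widehat G(m+2^j\mathbf e)+\frac\epsilon2\sum_{i\ge1}2^{-i\delta}\Big[\widehat G\big(m+(2^j-2^i)\mathbf e\big)+\widehat G\big(m+(2^j+2^i)\mathbf e\big)\Big].$$
One term is $\frac\epsilon22^{-j\delta}\widehat G(m)$. All others involve frequencies of modulus at least $2^{j-1}-|m|$, so their sum is $O(2^{-j(r-2s)})=o(2^{-j\delta})$. Therefore, for small $t$,
$$K_w(t)\asymp K_1(t)\ge\tfrac12\mathfrak m_1((0,t])\gtrsim t^{\gamma_0}.$$

Let $D\ge1$. By (14), the range $\mu\le t/D$ contributes $\lesssim D^{-\gamma_0}t^{\gamma_0}$ to $K_w(t)$. The range $\mu>Dt$ contributes at most $2D^{-\gamma}K_w(Dt)\lesssim D^{-1}t^{\gamma_0}$. For a large constant $D$, we conclude that $\mathfrak m_w((t/D,Dt])\gtrsim t^{\gamma_0}$.

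Fix an integer $q\ge\beta/2+1$. For all small $t$,
$$B_q(t)^2\ge(1+D)^{-2q}(t/D)^2\,\mathfrak m_w((t/D,Dt])\gtrsim t^\beta .$$
The bound $B_q(t)^2\lesssim t^\beta$ follows from (14). Lemma 1, with $a$ constant, gives the second claim. ∎

## C Saturation Effect with Arbitrary Filters

A large spectral tail is not enough for Theorem 4. If the tail were carried by a few eigenvectors, thresholding would recover it. We construct a design that splits the tail among many empirical eigenvectors, with each coefficient at most of the order of the noise.

### C.1 Localized eigenfunctions

Following an idea of von Neumann and Wigner (1929), we first choose an eigenfunction and then read off the coefficient of its equation.

**Lemma 2.** *Let $s\ge1$ be an integer and $\eta>0$. There is $c>0$ such that, for each $\tau\in[0,1]$, there are a smooth function $u$ and a continuous function $V$ on $\mathbb R^d$ with*
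$$(\tau-\Delta)^su=(1+\tau)^s(1+V)u,\qquad\|V\|_\infty\le\eta,\qquad\int u\ge c .$$
*Moreover, $|\partial^\alpha u(y)|\lesssim e^{-c|y|}$ for each multi-index $\alpha$, uniformly in $\tau$.*

*Proof.* For small $\epsilon>0$, let
$$\mathcal D=(\tau-\Delta)^s-(1+\tau)^s,\qquad S(y)=\sin y^{(1)},\qquad\chi(y)=\exp\big(-\sqrt{1+\epsilon^2|y|^2}\big).$$
Until $\epsilon$ is fixed, implied constants do not depend on it. We have $|\partial^\alpha\chi|\lesssim\epsilon^{|\alpha|}\chi$. Since $\mathcal DS=0$, the function $b=\mathcal D(\chi S)$ satisfies $|\partial^\alpha b|\lesssim\epsilon\chi$ for every $\alpha$. Define
$$u=\chi S-\frac{(-1)^s}{(2s)!}S^{2s}b+\epsilon\chi S^{2s+2}.$$

On the hyperplanes $\{S=0\}$, the only nonzero derivative of $S^{2s}$ of order at most $2s$ is $\partial_1^{2s}S^{2s}=(2s)!$. The coefficient of $\partial_1^{2s}$ in $\mathcal D$ is $(-1)^s$. On these hyperplanes we therefore have
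$$\mathcal D(S^{2s}b)=(-1)^s(2s)!\,b,\qquad\mathcal D(\chi S^{2s+2})=0,\qquad\text{and so}\qquad\mathcal Du=0 .$$

Moreover, $|\partial_1\mathcal Du|\lesssim\epsilon\chi$, and $\chi$ changes by a bounded factor over bounded distances. So $\mathcal Du/S$ extends continuously to $\mathbb R^d$, with $|\mathcal Du/S|\lesssim\epsilon\chi$. Since $u/S=(1+O(\epsilon))\chi$, the function
$$V=(1+\tau)^{-s}\,\frac{\mathcal Du/S}{u/S}$$
is continuous and $O(\epsilon)$, and the equation holds. Fix $\epsilon$ so that $\|V\|_\infty\le\eta$.

The first two terms of $u$ are odd in $y^{(1)}$. Hence $\int u=\epsilon\int\chi S^{2s+2}$, which is positive and independent of $\tau$. The decay follows from $|\partial^\alpha u|\lesssim\chi$. ∎

### C.2 Proof of Theorem 4

**Reduction.** Choose a unit vector $y_0$ with $f=\langle F_*,y_0\rangle_{\mathcal Y}\neq0$ and $\Sigma y_0\ne0$. This is possible because two proper subspaces cannot cover $\mathcal Y$. If $\Sigma$ has rank one, project the outputs onto $y_0$. Otherwise, project them onto a plane containing $y_0$ on which the noise is nondegenerate.

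Projection commutes with forming $\hat F_g$ and decreases all norms. We may thus assume that $\Sigma$ is invertible, and that either $\mathcal Y=\mathbb R$ with $g\ge0$, or $\mathcal Y=\mathbb R^2$.

Let $P=(1-\Delta)^s$ and $\psi=Pf$, a nonzero continuous function. After changing the sign of $y_0$ if necessary, $\psi$ is bounded below by a positive constant on some cube $\mathcal Q$. After shrinking $\mathcal Q$, the given open set contains a density $w_0$ that equals a constant $\bar w$ on $\mathcal Q$.

**The design.** Put
$$N=(n\log^dn)^{1/(4s+d)},\qquad\ell=N^{-2s},\qquad R=K\log N,$$
where $K$ is a large constant. Place $J\asymp(N/R)^d$ disjoint balls of radius $2R/N$ in $\mathcal Q$, with centers $o_1,\dots,o_J$. Then
$$\ell=(n\log^dn)^{-1/(2+p)},\qquad N^d=\ell^{-p},\qquad\ell^2/J\asymp1/n.\tag{15}$$

For $a=1,\dots,J$, let $N_a=N(1+a/J)$, and take $u_a,V_a$ from Lemma 2 with $\tau=N_a^{-2}$. Let $\vartheta:\mathbb R^d\to[0,1]$ be smooth, equal to one on the unit ball, and supported in the ball of radius two. With $y_a=N_a(x-o_a)$, set
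$$\varphi_a(x)=N^{d/2}\vartheta(y_a/R)\,u_a(y_a),\qquad w(x)=\frac{w_0(x)}Z\Big(1+\sum_a\vartheta(y_a/R)V_a(y_a)\Big),$$
where $Z\in[1-\eta,1+\eta]$ normalizes $w$. For a small fixed $\eta$, all the densities $w=w_n$ lie in the given open set and in a fixed $\mathcal W_M$.

Put $\nu_a=\bar wZ^{-1}(1+N_a^2)^{-s}$. These numbers are $\asymp\ell$, and consecutive ones differ by $\asymp\ell/J$.

By Lemma 2, the function $w\varphi_a-\nu_aP\varphi_a$ vanishes unless $R\le|y_a|\le2R$. There it is $O(N^{d/2}e^{-cR})$, which is $O(1/n)$ for large $K$. We apply $L=P^{-1}$, a contraction from $L_2(\pi)$ to $\mathcal H$, and use scaling for the norms of $\varphi_a$:
$$\|(C_w-\nu_a)\varphi_a\|_{\mathcal H}\lesssim n^{-1},\qquad\|\varphi_a\|_w\lesssim1,\qquad\|\varphi_a\|_{\mathcal H}\lesssim\ell^{-1/2}.\tag{16}$$
The function $\psi$ is uniformly continuous, $\int u_a\ge c$, and $u_a$ decays exponentially. Hence, uniformly in $a$,
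$$\langle f,\varphi_a\rangle_{\mathcal H}=\int\psi\varphi_a\,d\pi\gtrsim N^{-d/2}.\tag{17}$$

**Spreading over the empirical spectrum.** Let $I_a$ be disjoint intervals centered at $\nu_a$, of common length $\asymp\ell/J$. Put
$$\Pi_a=\mathbb 1_{I_a}(\hat C),\qquad m_a=\sum_{\hat\mu_j\in I_a}\|\theta_j\|_{\mathcal Y}^2\gtrsim\ell\,\|\Pi_af\|_{\mathcal H}^2 .$$
Split $f=\Pi_af+(1-\Pi_a)f$ in (17), and use (16) for the first part. This gives
$$N^{-d/2}\lesssim\ell^{-1}m_a^{1/2}+X_aY_a,\tag{18}$$
where
$$X_a=\|(\hat C-\nu_a)^{-1}(1-\Pi_a)f\|_{\mathcal H},\qquad Y_a=\|(\hat C-\nu_a)\varphi_a\|_{\mathcal H}.$$

On $\Omega_n$, the bound $\hat C+\ell\succeq C/(2M)$ gives
$$\|(\hat C+\ell)^{-1/2}F_*\|_{\mathcal G}\lesssim\|PF_*\|_\pi\lesssim1.\tag{19}$$
By the spacing of the $\nu_a$, for every $x\ge0$,
$$\sum_{a:\,x\notin I_a}(x-\nu_a)^{-2}\lesssim J^2(x+\ell)^{-2}.$$
Together with (19), this yields $\sum_aX_a^2\lesssim J^2/\ell$ on $\Omega_n$. By (16) and (23), $\mathbb EY_a^2\lesssim1/n$. The Cauchy–Schwarz inequality and $J\lesssim N^d$ now give
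$$\frac{N^{d/2}}J\sum_aX_aY_a=O_{\mathbb P}\Big(\sqrt{JN^d/(n\ell)}\Big)=O_{\mathbb P}\Big(\sqrt{\ell^{-1-2p}/n}\Big)=o_{\mathbb P}(1).$$
The last step uses (15) and $1+2p<2+p$.

By (18), with probability tending to one, at least $3J/4$ indices satisfy $m_a\gtrsim\ell^2N^{-d}$. By (19), we also have $\sum_am_a\lesssim\ell^2$, so at least $3J/4$ indices satisfy $m_a\lesssim\ell^2/J\asymp1/n$. Let $\mathcal J$ be the set of $j$ for which $\hat\mu_j$ lies in an interval with both properties. Then
$$\max_{j\in\mathcal J}\|\theta_j\|_{\mathcal Y}^2\lesssim\frac1n,\qquad W:=\sum_{j\in\mathcal J}\|\theta_j\|_{\mathcal Y}^2\gtrsim\frac{J\ell^2}{N^d}\asymp\frac{\ell^2}{\log^dn}.\tag{20}$$

**The noise.** Condition on inputs satisfying (20). The vectors $\sqrt n\,z_j$ are independent, with laws $N(\sqrt n\,\theta_j,\Sigma)$. For $j\in\mathcal J$ their means are bounded, so their densities are bounded below on the unit ball. Define the events
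$$\mathcal A_j=\{z_j\theta_j\le0\}\ \text{ if }\mathcal Y=\mathbb R,\qquad\mathcal A_j=\big\{\langle z_j,\theta_j\rangle^2\le\tfrac12\|z_j\|^2\|\theta_j\|^2\big\}\ \text{ if }\mathcal Y=\mathbb R^2 .$$
Each requires $z_j$ to lie in a cone covering at least half of the unit ball. So each has probability at least some constant $c_1>0$.

On $\mathcal A_j$, every allowed $g$ has $\|h(\hat\mu_j)z_j-\theta_j\|^2\ge\|\theta_j\|^2/2$. The sum $\sum_{j\in\mathcal J}\|\theta_j\|^2\mathbb 1_{\mathcal A_j}$ has mean at least $c_1W$ and variance $\lesssim W/n$, and $nW\to\infty$. By Chebyshev's inequality and (8), with probability tending to one,
$$\inf_{g\text{ allowed}}\|\hat F_g-F_*\|_n^2\gtrsim\frac{\ell^2}{\log^dn}=\epsilon_n(\log n)^{dp/(2+p)} .$$

**Putting it together.** Since $p<1$, we have $\lambda_0n^{p/3}=o(\epsilon_n)$. So (10) transfers the last bound to $\|\cdot\|_\pi$ whenever $\|\hat F_g\|_{\mathcal G}\le n^{p/6}$. Hence $\mathbb P_{w_n}(\mathcal B_n)\to1$.

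The event $\mathcal B_n$ does not depend on $w$. For fixed $n$, the map $w\mapsto\mathbb P_w$ is continuous in total variation. For every $m$, the set
$$\bigcup_{n\ge m}\{w\in\mathcal W:\mathbb P_w(\mathcal B_n)>1-1/m\}$$
is therefore open, and we have just shown that it is dense. The intersection of these sets has meagre complement, which proves the last claim. ∎

## D Learning rates for balanced spectral algorithms

The next lemma adapts the operator argument of Blanchard and Mücke (2018). It allows the weights to depend on all the inputs in an arbitrary way.

**Lemma 3.** *Let $w,v\in\mathcal W_M$, where $w$ is the design. Let $\omega$ be a measurable function of the inputs satisfying* (4). *Suppose that $\Gamma=\|\hat C_\omega-C_v\|_{\mathrm{HS}}$ satisfies $\mathbb E_w\Gamma^2\lesssim1/n$. Assume one of the following:*

*(a) $1\le\beta\le2\rho$ and $\|F_*\|_{\beta,v}\lesssim1$;*

*(b) $2\le\beta<2\rho$ and $\|\mathbb 1_{(0,t]}(L_v)F_*\|_v^2\lesssim t^\beta$ for all $t>0$.*

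*Then, for $\lambda\asymp n^{-1/(\beta+p)}$ and $0\le\gamma\le1$, the estimator* (5) *satisfies $\mathbb E_w\|\hat F_\lambda^\omega-F_*\|_{\gamma,v}^2\lesssim\lambda^{\beta-\gamma}$.*

Unit weights satisfy the hypothesis with $v=w$, since $\mathbb E\|\hat C-C_w\|_{\mathrm{HS}}^2\le\kappa^4/n$.

*Proof.* Write $S=\hat C_\omega+\lambda$ and $r_\lambda(x)=1-xg_\lambda(x)$. By (4), $\operatorname{tr}\hat C_\omega\le\kappa^2$. We have
$$\hat F_\lambda^\omega-F_*=-r_\lambda(\hat C_\omega)F_*+g_\lambda(\hat C_\omega)\frac1n\sum_i\omega_ik_{x_i}\varepsilon_i .$$
The conditional second moment of the $\mathcal G$-norm of this difference is always $\lesssim1+(n\lambda^2)^{-1}\lesssim n$. The complement of $\Omega_n$ therefore contributes $O(n^{-2})$.

On $\Omega_n$, we have $C_v+\lambda\preceq4M^3S$. Hence, for $U\in\mathcal G$,
$$\|U\|_{\gamma,v}=\|C_v^{(1-\gamma)/2}U\|_{\mathcal G}\lesssim\lambda^{-\gamma/2}\|S^{1/2}U\|_{\mathcal G}.\tag{21}$$

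**Variance.** The weights depend only on the inputs, and $\|Sg_\lambda(\hat C_\omega)\|\le2E$. On $\Omega_n$, the noise term multiplied by $S^{1/2}$ thus has conditional second moment
$$\lesssim\frac1{n^2}\sum_i\|S^{-1/2}k_{x_i}\|_{\mathcal H}^2\lesssim\frac1n\operatorname{tr}\big[\hat C(C_v+\lambda)^{-1}\big].$$
By (EVD+), the right-hand side has expectation $\lesssim\lambda^{-p}/n\asymp\lambda^\beta$.

**Bias.** We claim that, on $\Omega_n$, for $1\le\beta'\le2\rho$ and $F\in[\mathcal G]_v^{\beta'}$,
$$\|S^{1/2}r_\lambda(\hat C_\omega)F\|_{\mathcal G}\lesssim\|F\|_{\beta',v}\Big(\lambda^{\beta'/2}+\mathbb 1_{\{\beta'>2\}}\,\lambda^{\min\{\beta',3\}/2-1}\,\Gamma\Big).\tag{22}$$
Write $F=C_v^aU$ with $a=(\beta'-1)/2$ and $\|U\|_{\mathcal G}=\|F\|_{\beta',v}$. Definition 1 gives $\|S^br_\lambda(\hat C_\omega)\|\lesssim\lambda^b$ for $0\le b\le\rho$. We use the Cordes inequality $\|A_1^tA_2^t\|\le\|A_1A_2\|^t$, valid for positive operators and $t\in[0,1]$.

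- If $a\le1/2$, then $\|S^{-a}C_v^a\|\le\|S^{-1/2}C_v^{1/2}\|^{2a}\lesssim1$.
- If $1/2<a\le1$, then $\|S^{-a}C_v^a\|\le\|S^{-1}C_v\|^a\le1+\Gamma/\lambda$.
- If $a>1$, write $C_v^a=\hat C_\omega^a+(C_v^a-\hat C_\omega^a)$. Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm with the same constant. The difference thus has norm at most $a\kappa^{2a-2}\Gamma$.

Each case gives (22). Under (a), take $\beta'=\beta$. For $F=F_*$, the left side of (22) is then $\lesssim\lambda^{\beta/2}+\Gamma$.

Under (b), put $\eta=\min\{1,2\rho-\beta\}$. By (7), applied with $v$ in place of $w$, we can write $F_*=F_1+F_2$ with
$$\|F_1\|_{1,v}\lesssim\lambda^{(\beta-1)/2},\qquad\|F_2\|_{\beta+\eta,v}\lesssim\lambda^{-\eta/2}.$$
Apply (22) to both parts. Since $\min\{\beta,3-\eta\}\ge2$, we again obtain the bound $\lambda^{\beta/2}+\Gamma$.

Finally, $\mathbb E\Gamma^2\lesssim1/n\lesssim\lambda^\beta$, and (21) concludes the proof. ∎

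**Proof of Theorem 5.** By Lemma 3(a) with $v=1$, it suffices to bound $\Gamma=\|\hat C_\omega-C\|_{\mathrm{HS}}$. Put
$$Z=\frac1n\sum_i\frac1{w(x_i)},\qquad\tilde C=\frac1n\sum_i\frac{k_{x_i}\otimes k_{x_i}}{w(x_i)} .$$
These have means $1$ and $C$. Moreover, $\mathbb E(Z-1)^2\le M/n$ and $\mathbb E\|\tilde C-C\|_{\mathrm{HS}}^2\le M\kappa^4/n$.

If $|Z-1|\le1/2$, the weights $1/(Zw(x_i))$ satisfy (4), so $\Gamma\le\|\tilde C/Z-C\|_{\mathrm{HS}}$. Otherwise we use $\Gamma\le2\kappa^2$. In both cases,
$$\Gamma\le2\|\tilde C-C\|_{\mathrm{HS}}+4\kappa^2|Z-1| .$$
Therefore $\mathbb E\Gamma^2\le36M\kappa^4/n$. All constants in Lemma 3 are uniform over $w\in\mathcal W_M$ and $\|F_*\|_\beta\le B$. ∎

## E Auxiliary Results

For a fixed $U\in\mathcal G$, the element $\hat CU$ is an average of independent terms $k_{x_i}U(x_i)$ with mean $C_wU$. Hence
$$\mathbb E\|(\hat C-C_w)U\|_{\mathcal G}^2\le\kappa^2\|U\|_w^2/n.\tag{23}$$

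**Lemma 4.** *For all large $n$ and all $w\in\mathcal W_M$, the event* (9) *has probability at least $1-2n^{-3}$.*

*Proof.* Fischer and Steinwart (2020, Lemma 17, with $\alpha=1$) show the following. For $\tau\ge1$ and $\lambda>0$, with probability at least $1-2e^{-\tau}$,
$$\big\|(C_w+\lambda)^{-1/2}(\hat C-C_w)(C_w+\lambda)^{-1/2}\big\|\le\frac{4\kappa^2\tau\Lambda}{3n\lambda}+\sqrt{\frac{2\kappa^2\tau\Lambda}{n\lambda}},$$
where $\Lambda=\log\big(2e\operatorname{tr}[C_w(C_w+\lambda)^{-1}]\,(1+\lambda/\|C_w\|)\big)$.

Take $\lambda=\lambda_0$ and $\tau=3\log n$. Then $\Lambda\lesssim\log n$, and the right-hand side is eventually below $1/2$. This gives (9) at $\lambda_0$, which implies it for all larger $\lambda$. ∎

**Lemma 5.** *For $F_*\in\mathcal G$, every integer $q\ge1$ and every $t>0$,*
$$\mathbb E\big(\hat B_q(t)-B_q(t)\big)^2\le(q+1)^2\kappa^2\|F_*\|_{\mathcal G}^2/n .$$

*Proof.* Let $Q=t(C_w+t)^{-1}$ and $\hat Q=t(\hat C+t)^{-1}$. The resolvent identity gives
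$$\hat Q^q-Q^q=\frac1t\sum_{j=1}^q\hat Q^j(C_w-\hat C)Q^{q+1-j}.$$
For $j\ge1$ we have $\|\hat C^{1/2}\hat Q^j\|\le\sqrt t$ and $\|Q^jF_*\|_w\le\sqrt t\,\|F_*\|_{\mathcal G}$. By (23), the root mean square of $\|(\hat Q^q-Q^q)F_*\|_n$ is at most $q\kappa\|F_*\|_{\mathcal G}/\sqrt n$.

It remains to compare the two norms of the deterministic function $U=Q^qF_*$, which we may assume to be nonzero:
$$\mathbb E(\|U\|_n-\|U\|_w)^2\le\frac{\operatorname{Var}(\|U\|_n^2)}{\|U\|_w^2}\le\frac{\sup_x\|U(x)\|_{\mathcal Y}^2}n\le\frac{\kappa^2\|F_*\|_{\mathcal G}^2}n .$$
The triangle inequality concludes the proof. ∎
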